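\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}
\usepackage[top=2.5cm, bottom=2.5cm, right=3cm, left=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

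\title[Composite Problems of Low Effective Dimension]{Zeroth-Order Composite Optimization with a Smooth Convex Black Box of Effective Dimension $p$ in $\widetilde{\mathcal O}(n+p^2\sqrt n)$ Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 90C56, 90C25, 90C60, 52A23}

\keywords{Derivative-free optimization, Composite minimization, Effective dimension, Oracle complexity, Thin-shell theorem}

\begin{abstract}
We study the minimization of $f+h$ on $\R^n$, where $f$ is a smooth convex black box that returns exact values and $h$ is an arbitrary known closed convex function. Only evaluations of $f$ are counted. Suppose that $f(x)=\phi(Ax)$ for an unknown function $\phi$ and an unknown $p\times n$ matrix $A$. We give a randomized algorithm that finds an $\epsilon$-optimal solution with $\Ot(n+p^2\sqrt n)$ evaluations. The accuracy, the Lipschitz constant of $\nabla f$ and the initial distance enter only through logarithms. For $p\le n^{1/4}$ this is the price of polylogarithmically many finite-difference gradients, and it is optimal up to logarithmic factors. For strongly convex objectives the bound extends to curvature bounds of full rank, with $p$ an effective dimension. In contrast, for $p$ up to order $(n/\log n)^{1/3}$, deterministic algorithms with bounded queries need $\varOmega(np)$ evaluations.
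\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In regularized regression, simulation-based design and black-box learning, an expensive loss is minimized together with a penalty or constraint that is known explicitly. This leads to the composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n} F(x)=f(x)+h(x),
\end{equation}
where $f:\R^n\to\R$ is smooth, convex and accessible only through its values, and $h:\R^n\to\R\cup\{+\infty\}$ is convex and known. Often the black box is much simpler than the dimension suggests. In the LASSO or in logistic regression with $p$ samples and $n\gg p$ features, $f(x)=\phi(Ax)$ with $A\in\R^{p\times n}$. The same form describes a simulation with a $p$-dimensional active subspace. The algorithm is given neither $\phi$ nor $A$.

Zeroth-order methods usually estimate $\nabla f$ by finite differences or by random smoothing \cite{NS,BCCS}. For \eqref{problem}, random estimates can be combined with variance reduction \cite{SEGA,ZT}. Liu and Fan \cite{LF} recently proposed a zeroth-order proximal Newton-type framework. For strongly convex $F$ it uses $\mathcal O(n\log(1/\epsilon))$ evaluations, with a constant that grows polynomially with the condition number. Under further assumptions it converges superlinearly, using BFGS updates or finite-difference Hessians. Taking up a question of Bollapragada and Wild \cite{BW}, they also compare gradient estimators, and they find finite differences better suited to BFGS than smoothing. Two broader questions lie behind that work. How many evaluations does it take to make the cost of \eqref{problem} insensitive to conditioning, as one expects of a Newton-type method? And should they be spent on finite differences or on random directions?

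When $h=0$, low effective dimension is easy to exploit: one may restrict $\phi(Ax)$ to a random $p$-dimensional subspace, as in the random embeddings of Wang et al.\ \cite{Wang}. Bounds in terms of the Hessian spectrum are also available in that case \cite{Yue}. A regularizer changes the situation, because $h$ depends on all $n$ variables. Even for box constraints, a random subspace may miss the solution set; see Cartis, Massart and Otemissov \cite{CMO}. The alternative is to learn the active subspace \cite{FSV,Cosson}. It has $p(n-p)$ degrees of freedom, and learning it from finite-difference gradients takes order $np$ evaluations. For general $h$, we know of no earlier bound below order $np$ that depends only polylogarithmically on the conditioning.

\paragraph{\textbf{Contributions}}
We show that the product $np$ can be replaced by the sum of $n$ and a polynomial in $p$. Throughout, function values are exact, $f$ may be evaluated outside $\dom h$, and computations that involve only $h$ are free.

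First, we give a randomized algorithm that solves \eqref{problem} with
\begin{equation}\label{eq:headline}
\Ot\bigl(n+p^2\sqrt n\bigr)\subseteq\Ot(n+p^4)
\end{equation}
evaluations, for every smooth convex $f=\phi(A\,\cdot)$ and every closed convex $h$ (Theorem~\ref{thm:rank}). No separability, sparsity or strong convexity is needed. Up to logarithms, the bound improves on $np$ whenever $1\ll p\ll\sqrt n$.

Second, exact low rank is unnecessary when $F$ is $\mu$-strongly convex. If the curvature of $f$ is bounded by an unknown matrix with eigenvalues $\lambda_i$, then \eqref{eq:headline} holds for any $p\ge\sum_i\min\{1,\lambda_i/(\sqrt n\mu)\}$ (Theorem~\ref{thm:main}). Thus an arbitrarily large eigenvalue counts only once.

Third, \eqref{eq:headline} is optimal up to logarithms for $p\le n^{1/4}$. In this range, deterministic algorithms with bounded queries need $\varOmega(np)$ evaluations, whatever gradient and Hessian estimates they use (Section~\ref{sec:lower}). Our algorithm obeys the same query restriction, so random directions win by a polynomial factor.

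The algorithm maintains a log-concave measure on the epigraph of $h$ and performs $\Ot(\sqrt n)$ iterations. Each iteration computes an implicit step in a random subspace of dimension $\Ot(p)$. It then imitates that step in the full space, using only $\Ot(\sqrt n+p)$ directional derivatives. The error of this imitation can be far larger than the step itself. The main point of the proof is that the error is almost invisible in the $p$ directions where $f$ has large curvature. This follows from the thin-shell theorem of Klartag and Lehec \cite{KL}.

Several ingredients come from earlier work. Sampling in the local norm of a barrier, with a regret analysis, is due to Abernethy, Hazan and Rakhlin \cite{AHR}. Our measures are those of the entropic barrier of Bubeck and Eldan \cite{BE}, with an added Gaussian weight. The balance between two potentials is modeled on primal--dual potential reduction \cite{Ye}. The idea that an interior-point method can follow its path from small sketches, at nearly linear total cost, comes from work on explicitly given linear programs \cite{BLSS}.

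\paragraph{\textbf{Notations and assumptions}}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_H^2=x^\top Hx$. We write $a=b\pm e$ for $|a-b|\le e$. The letters $c$ and $C$ stand for positive universal constants that may change from line to line. The notation $\Ot$ hides powers of $\log n$, $\log(L/\mu)$, $\log(LR^2/\epsilon)$ and $\log(1/\beta)$, where $\beta$ is the failure probability. For a random variable $X$, let $\|X\|_{\psi_2}=\inf\{b>0:\E e^{X^2/b^2}\le2\}$.

\begin{assumption}\label{as:1}
The function $f$ is convex and differentiable, and for some matrix $0\preceq H\preceq LI$,
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac12\|y-x\|_H^2,\qquad\forall x,y\in\R^n.
\end{equation}
The function $h$ is proper, closed and convex. A point $x_0\in\dom h$ is given, and $F$ has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.
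\end{assumption}

\begin{assumption}\label{as:2}
The objective $F$ is $\mu$-strongly convex with $0<\mu\le L$, and $p\in\{1,\dots,n\}$ satisfies
\[
\sum_{i=1}^n\min\Bigl\{1,\frac{\lambda_i(H)}{\sqrt n\,\mu}\Bigr\}\le p .
\]
\end{assumption}

The algorithm knows $L,R,\mu$ and $p$, but not $H$. We use the following known results.

\begin{itemize}
\item[(T1)] A real log-concave random variable satisfies $(\E Y^4)^{1/4}\le C\,\E|Y|$ (Borell's lemma; see \cite{BGVV}).
\item[(T2)] Marginals of log-concave functions are log-concave. A density equal to $e^{-\lambda\|x-x_0\|^2/2}$ times a log-concave function has covariance at most $I/\lambda$ \cite{BL}.
\item[(T3)] If $X\in\R^d$ is log-concave with mean zero and covariance $I$, then $\Var\|X\|^2\le Cd$ \cite[Theorem~1.1]{KL}.
\item[(T4)] If $u$ is uniform on the unit sphere of $\R^d$ and $\varphi$ is $1$-Lipschitz, then $\|\varphi(u)-\E\varphi(u)\|_{\psi_2}\le C/\sqrt d$ \cite{Ver}.
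\item[(T5)] Let $G$ have $m$ columns and independent $\mathcal N(0,1/m)$ entries. For a fixed matrix $B$, we have $\|BG\|\le2\|B\|+\|B\|_F/\sqrt m$ with probability at least $1-e^{-m/2}$. For a fixed subspace $V$, $\eta\in(0,1)$ and $m\ge C\eta^{-2}\dim V$, we have $a^\top GG^\top b=a^\top b\pm\eta\|a\|\|b\|$ for all $a,b\in V$ with probability at least $1-2e^{-c\eta^2m}$ \cite{Ver}.
\item[(T6)] If $X_1,\dots,X_N$ are martingale differences with conditional $\psi_2$-norms at most $b$, then for $r>0$ we have $\max_{i\le N}|X_1+\dots+X_i|\le Cb\sqrt{Nr}$ with probability at least $1-2e^{-r}$ (Azuma's inequality).
\end{itemize}

\section{A Randomized Variable-Metric Framework}\label{sec:alg}

This section constructs the measures and states the algorithms. Assumptions~\ref{as:1} and~\ref{as:2} are in force up to and including Theorem~\ref{thm:main}.

We may assume that $\dom h$ has nonempty interior. Otherwise, let $P$ be the orthogonal projection onto its affine hull, and replace $f(x)$ and $h(x)$ by $f(Px)$ and $h(Px)+\frac\mu2\|x-Px\|^2$. This preserves $x^\star$ and both assumptions, since compressing $H$ does not increase its eigenvalues. At the end we apply $P$ to the output.

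\subsection{Measures on the epigraph}\label{subsec:measure}

Let $\mathcal B$ be the closed ball of radius $R$ around $x_0$. Forward differences with radius $R/\sqrt n$ give a vector $\hat g$ with $\|\hat g-\nabla f(x_0)\|\le LR/2$, at the cost of $n+1$ evaluations. Move the affine function $f(x_0)+\ip{\hat g}{x-x_0}$ from $f$ to $h$, and add a constant to $h$. We may then assume that
\[
|f|\le LR^2\ \text{ on }\mathcal B,\qquad\min_{\mathcal B}h=0 .
\]
In particular $h(x^\star)\le2LR^2$. Write points of $\R^{n+1}$ as $z=(x,\tau)$, let $\Pi z=x$, and define
\[
K=\{(x,\tau):x\in\mathcal B,\ h(x)\le\tau\le3LR^2\},\qquad\ell(x,\tau)=f(x)+\tau .
\]
The set $K$ is compact and convex, has nonempty interior, and contains $z^\star=(x^\star,h(x^\star))$. With $\ell^\star=\ell(z^\star)$,
\begin{equation}\label{eq:growth}
\tfrac\mu2\|\Pi z-x^\star\|^2\le\ell(z)-\ell^\star\le5LR^2,\qquad\forall z\in K .
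\end{equation}

Extend $H$ by zero to $\R^{n+1}$, so that $\ell$ satisfies \eqref{eq:smooth}. Apply the usual co-coercivity inequality in the norm $\|\cdot\|_{H+rI}$ and let $r\downarrow0$. It shows that for all $w,w'$ there is a vector $\zeta$ with
\begin{equation}\label{eq:coco}
\nabla\ell(w)-\nabla\ell(w')=H^{1/2}\zeta,\qquad\|\zeta\|^2\le\ip{\nabla\ell(w)-\nabla\ell(w')}{w-w'} .
\end{equation}
Split $H=H_1+H_2$ spectrally, where $H_1$ carries the eigenvalues larger than $\sqrt n\mu$. By Assumption~\ref{as:2},
\begin{equation}\label{eq:split}
\operatorname{rank}H_1\le p,\qquad\|H_2\|\le\sqrt n\mu,\qquad\tr H_2\le p\sqrt n\mu .
\end{equation}

For $\theta\in\R^{n+1}$, let $\pi_\theta$ be the probability measure on $K$ with density proportional to
\[
\exp\Bigl(\ip\theta z-\frac{n}{2R^2}\|\Pi z-x_0\|^2\Bigr).
\]
Put $\Phi(\theta)=\log\int e^{\ip\theta z}\,d\pi_0(z)$. The mean of $\pi_\theta$ is $z(\theta)=\nabla\Phi(\theta)$, and its covariance is $\Sigma(\theta)=\nabla^2\Phi(\theta)\succ0$. Computing them requires no further values of $f$. We write
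\[
S(\theta)=\Sigma(\theta)^{1/2},\qquad\|a\|_\theta=\|S(\theta)a\|,\qquad\|d\|_\theta^*=\|S(\theta)^{-1}d\|,\qquad\sigma=\frac{\mu R^2}{\sqrt n}.
\]

\begin{lemma}\label{lem:geom}
The following statements hold for every $\theta$.

(i) $\|\Pi S(\theta)\|\le R/\sqrt n$.

(ii) $\|H_2^{1/2}S(\theta)\|^2\le\sigma$ and $\|H_2^{1/2}S(\theta)\|_F^2\le p\sigma$.

(iii) $z(\theta)+d\in K$ whenever $\|d\|_\theta^*\le c$.
\end{lemma}

\begin{proof}
Applying (T2) to the law of $\Pi z$ gives (i). Hence $H_2^{1/2}\Sigma(\theta)H_2^{1/2}\preceq(R^2/n)H_2$, and (ii) follows from \eqref{eq:split}.

For (iii), let $Y(z)=\ip az-b$ be any affine function that is nonnegative on $K$. By (T1), $\|a\|_\theta\le C\,\E_{\pi_\theta}Y=C\,Y(z(\theta))$. Therefore $Y(z(\theta)+d)\ge0$ when $\|d\|_\theta^*\le1/C$.
\end{proof}

\subsection{The algorithms}

Let $\eta>0$ be a sufficiently small universal constant. The constants $c,C$ never depend on $\eta$. Set
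\[
\Lambda=\log\frac{2nL}\mu,\qquad\gamma=\eta^2\sigma,\qquad\kappa=\eta^4,\qquad\text{so that}\quad\sigma\kappa=\eta^2\gamma .
\]
Choose a constant $C_1$ that is large in terms of $\eta$, and then a constant $C_2$ that is large in terms of $\eta$ and $C_1$. The number of iterations, the subspace dimension and the length of the inner loop are
\[
T=\lceil C_1\sqrt n\Lambda\rceil,\qquad m=\lceil C_2(p+\Lambda)\rceil,\qquad N=\lceil C_2(\sqrt n+p\Lambda)\rceil .
\]
Let $(u,t)\in\R^{n+1}\times\R$ be uniform on the unit sphere of $\R^{n+2}$, and let $c_n=\E|t|\ge c/\sqrt n$. The inner step size is $\delta=\kappa/(c_nN)$. It satisfies
\begin{equation}\label{eq:delta}
\frac{\delta}{\sqrt n}\le\frac{C\kappa}N,\qquad\delta\le\eta .
\end{equation}

Given $\theta$ and a Gaussian matrix $G\in\R^{(n+1)\times m}$, put $U=S(\theta)G$ and consider the subproblem
\begin{equation}\label{eq:sub}
\min_{q\in\R^m,\ \|q\|\le\kappa}\ \psi(q):=\ell\bigl(z(\theta)+Uq\bigr)-\gamma\sqrt{\kappa^2-\|q\|^2}.
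\end{equation}
This is a smoothed trust-region problem, and it ignores the constraint $z\in K$. The function $\psi$ is $\gamma$-strongly convex, and its minimizer $q$ is interior. With $w=z(\theta)+Uq$ and $g=\nabla\ell(w)$, the optimality condition reads
\begin{equation}\label{eq:kkt}
q=-\kappa\,U^\top g/\widetilde\Gamma,\qquad\widetilde\Gamma:=\sqrt{\gamma^2+\|U^\top g\|^2}.
\end{equation}
The step is implicit, since the gradient is taken at its endpoint.

Algorithm~\ref{alg:epoch} reduces the distance to $x^\star$ by a constant factor, and Algorithm~\ref{alg:main} restarts it. The vector $g_k$ is never formed. Only the signs in line~7 are needed, and Lemma~\ref{lem:impl} obtains them from function values.

\begin{algorithm}[ht]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\dom h$ and $R\ge\|x_0-x^\star\|$.
\STATE Construct $K$ and $\Phi$ as in Section~\ref{subsec:measure}, and set $\theta_0=0$.
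\FOR{$k=0,\dots,T-1$}
\STATE Draw $G_k\in\R^{(n+1)\times m}$ with independent $\mathcal N(0,1/m)$ entries. If $\|G_k\|>4\sqrt n$, return $\bar x=x_0$.
\STATE Solve \eqref{eq:sub} for $(\theta_k,G_k)$ to obtain $w_k$. Let $g_k=\nabla\ell(w_k)$ and $\theta_{k,0}=\theta_k$.
\FOR{$i=0,\dots,N-1$}
\STATE Draw $(u,t)$ uniformly from the unit sphere of $\R^{n+2}$, and let $S=S(\theta_{k,i})$.
\STATE Set $s=\sign(\ip{g_k}{Su}+\gamma t)$.
\STATE Update $\theta_{k,i+1}=\theta_{k,i}-\delta sS^{-1}u$.
\ENDFOR
\STATE Set $\theta_{k+1}=\theta_{k,N}$.
\ENDFOR
\ENSURE $\bar x=\frac1T\sum_{k=1}^T\Pi z(\theta_k)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The restarted method for solving \eqref{problem}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $R$, $\epsilon\in(0,LR^2]$, $\beta\in(0,1/2]$.
\STATE Set $D=\lceil\log_4(3LR^2/\epsilon)\rceil$, $x=x_0$ and $r=R$.
\FOR{$j=1,\dots,D$}
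\STATE Run $\lceil8\log(D/\beta)\rceil$ independent copies of Algorithm~\ref{alg:epoch} with input $(x,r)$, implemented as in Lemma~\ref{lem:impl}.
\STATE Replace $x$ by an output that lies within $r/3$ of more than half of the outputs, if there is one. Replace $r$ by $r/2$.
\ENDFOR
\STATE Compute the forward-difference gradient $\hat g$ of $f$ at $x$ with radius $r/\sqrt n$.
\ENSURE $x^+=\argmin_y\{\ip{\hat g}y+L\|y-x\|^2+h(y)\}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence and Oracle Complexity of Algorithms~\ref{alg:epoch} and~\ref{alg:main}}\label{sec:conv}

We first count the evaluations in one epoch. We then show that the subspace step and the inner loop produce nearly the same displacement in the directions of large curvature. This yields the contraction and the complexity bounds.

\subsection{Implementation by function values}

\begin{lemma}\label{lem:impl}
There is a procedure that uses $\mathcal O\bigl(n\Lambda+\sqrt n\,(p+\Lambda)^2\Lambda^2\bigr)$ values of $f$, all at points within distance $R$ of $\dom h$, and that returns the same point as Algorithm~\ref{alg:epoch} with probability at least $19/20$.
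\end{lemma}

\begin{proof}
Use the same random matrices and directions as Algorithm~\ref{alg:epoch}. Let $\omega=\eta^3\mu/(nLTN)$, so that $\log(1/\omega)=\mathcal O(\Lambda)$.

Consider one subproblem, and let $Q$ be its feasible ball. Since $\|G\|\le4\sqrt n$, Lemma~\ref{lem:geom}(i) gives $\|\Pi U\|\le4R$. The last row of $U$ has norm at most $12\sqrt nLR^2$, because $0\le\tau\le3LR^2$ on $K$. Hence $\psi$ varies by at most $V=C\sqrt nLR^2$ on $Q$.

Put $e=\gamma\omega^2/64$. The only unknown term of $\psi$ is $f(\Pi z(\theta)+\Pi Uq)$, whose gradient in $q$ is $16LR^2$-Lipschitz. So $m+1$ evaluations with a small difference radius give the value of $\psi$ at an interior point and a vector $v$ within $e$ of its gradient.

Run the center-of-gravity method on $Q$, discarding $\{q':\ip{v_j}{q'-q_j}\ge0\}$ at the center $q_j$. Each cut removes a constant fraction of the volume (cf.\ \cite[Section~2.1]{Bub}). Let $\alpha=e/V$. After $\mathcal O(m\log(1/\alpha))=\mathcal O(m\Lambda)$ cuts, some point $q'\in(1-\alpha)q+\alpha Q$ has been discarded, say at $q_j$. Then
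\[
\psi(q_j)\le\psi(q')+2\kappa e\le\psi(q)+2e .
\]
By strong convexity, the best center $\hat q$ satisfies $\|\hat q-q\|\le\omega/4$. Thus $\hat x=\Pi(z(\theta)+U\hat q)$ is within $\omega R$ of $\Pi w$.

In line~7, write $Su=(v,v')\in\R^n\times\R$, so that $\|v\|\le R$ and $\ip g{Su}=\ip{\nabla f(\Pi w)}v+v'$. Replace this number by
\[
\frac{f(\hat x+\omega v)-f(\hat x)}\omega+v' .
\]
This takes one new evaluation and has error at most $2\omega LR^2$. Given the past, $\ip g{Su}+\gamma t$ has the law of $(\gamma^2+\|Sg\|^2)^{1/2}\,t$, whose density is at most $C\sqrt n/\gamma$. The sign therefore changes with probability at most
\[
C\sqrt n\,\omega LR^2/\gamma=C\eta/(TN).
\]
The sequence $\theta_{k,i}$ depends on the subproblems only through the signs. So the two runs coincide with probability at least $1-C\eta\ge19/20$.

The number of evaluations is $n+1+T\cdot\mathcal O(m^2\Lambda+N)$. The first $n+1$ queries are within $R$ of $x_0$. All others are within $5\kappa R+\omega R\le R$ of some point $\Pi z(\theta_k)\in\dom h$.
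\end{proof}

From now on we analyze Algorithm~\ref{alg:epoch} as written.

\subsection{The subspace step}

\begin{lemma}\label{lem:sketch}
Fix $\theta$ and write $z=z(\theta)$, $\Sigma=\Sigma(\theta)$. Let $w$ and $g$ be given by \eqref{eq:sub}, and let $\Gamma=(\gamma^2+\|g\|_\theta^2)^{1/2}$. There is a subspace $Z\supseteq\range H_1$ of dimension at most $p+1$, not depending on $G$, with the following property. With probability at least $1-\eta/T$, we have $\|G\|\le4\sqrt n$ and

(i) $g-H_2^{1/2}\zeta\in Z$ for some $\zeta$ with $\sqrt\sigma\|\zeta\|\le2\eta\Gamma$;

(ii) $\ip a{w-z}=-\kappa\,a^\top\Sigma g/\Gamma\pm C\eta\kappa\|a\|_\theta$ for all $a\in Z$;

(iii) $\|w-z\|_{H_2}\le3\kappa\sqrt\sigma$;

(iv) $\ip g{z-w}\ge\max\{0,\ \kappa((1-C\eta)\Gamma-\gamma)\}$.
\end{lemma}

\begin{proof}
Let $w^\circ$ minimize $\ell$ over the ellipsoid $\{z+d:\|d\|_\theta^*\le2\kappa\}$, and let $g^\circ=\nabla\ell(w^\circ)$. By optimality,
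\begin{equation}\label{eq:ref}
\ip{g^\circ}{w^\circ-z}=-2\kappa\|g^\circ\|_\theta .
\end{equation}
Set $Z=\range H_1+\R g^\circ$. Apply (T5) with $B=I$, with $B=H_2^{1/2}S(\theta)$, and with $V=S(\theta)Z$. By Lemma~\ref{lem:geom}(ii) and the choice of $m$, with probability at least $1-\eta/T$ we have $\|G\|\le4\sqrt n$ and
\begin{equation}\label{eq:embed}
\|H_2^{1/2}U\|\le3\sqrt\sigma,\qquad a^\top UU^\top b=a^\top\Sigma b\pm\eta\|a\|_\theta\|b\|_\theta\quad\forall a,b\in Z .
\end{equation}
Since $w-z=Uq$, this gives (iii). By \eqref{eq:kkt},
\begin{equation}\label{eq:gzw}
\ip g{z-w}=\kappa(\widetilde\Gamma^2-\gamma^2)/\widetilde\Gamma\ge\kappa(\widetilde\Gamma-\gamma)\ge0 .
\end{equation}

The gradient $g$ depends on $G$, so we must show that it is close to $Z$. By \eqref{eq:gzw}, $\ip g{w-w^\circ}\le\ip g{z-w^\circ}\le2\kappa\Gamma$. By \eqref{eq:ref} and \eqref{eq:embed},
\[
\ip{g^\circ}{w^\circ-w}\le-2\kappa\|g^\circ\|_\theta+\kappa\|U^\top g^\circ\|\le0 .
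\]
Hence \eqref{eq:coco} gives $g=g^\circ+H_1^{1/2}\zeta+H_2^{1/2}\zeta$ with $\|\zeta\|^2\le2\kappa\Gamma$. Then $\sigma\|\zeta\|^2\le2\eta^2\gamma\Gamma\le2\eta^2\Gamma^2$, which proves (i).

The vector $e=H_2^{1/2}\zeta$ satisfies $\|e\|_\theta\le2\eta\Gamma$ and $\|U^\top e\|\le6\eta\Gamma$. Applying \eqref{eq:embed} to $g-e\in Z$, we obtain
\[
\|U^\top g\|=\|g\|_\theta\pm C\eta\Gamma,\qquad a^\top UU^\top g=a^\top\Sigma g\pm C\eta\Gamma\|a\|_\theta\quad\forall a\in Z .
\]
The first relation gives $\widetilde\Gamma=(1\pm C\eta)\Gamma$. Now (ii) follows from \eqref{eq:kkt}, and (iv) from \eqref{eq:gzw}.
\end{proof}

\subsection{The inner loop}

An inner step has length up to $\delta$ in the local norm. Self-concordance alone would allow it to change a variance by a relative amount $\delta$, and to create a nonlinear error $\delta^2$ in the mean. The next lemma gains a factor $\sqrt n$ in both bounds, in any fixed direction.

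\begin{lemma}\label{lem:tilt}
Fix $\theta$ and $a\ne0$, and let $S=S(\theta)$. Let $s=s(u,t)\in\{-1,1\}$ be measurable, and put $\theta'=\theta-\delta sS^{-1}u$. Then
\begin{gather}
\Phi(\theta')\le\Phi(\theta)+\ip{z(\theta)}{\theta'-\theta}+\delta^2,\label{eq:t0}\\
\Bigl\|\frac{\|a\|_{\theta'}^2}{\|a\|_\theta^2}-1\Bigr\|_{\psi_2}\le\frac{C\delta}{\sqrt n},\label{eq:t1}\\
\bigl\|\ip a{z(\theta')-z(\theta)+\delta sSu}\bigr\|_{\psi_2}\le\frac{C\delta^2}{\sqrt n}\|a\|_\theta .\label{eq:t2}
\end{gather}
\end{lemma}

\begin{proof}
Normalize $a$ so that $e=Sa$ is a unit vector. For $v\in\R^{n+1}$, draw $z$ from $\pi_{\theta+S^{-1}v}$, and let $X$ be $S^{-1}z$ minus its mean. Let $M(v)$ be the covariance of $X$, and let $Y=\ip eX$. The derivatives of $v\mapsto\Phi(\theta+S^{-1}v)$ of order at least two are the cumulants of $X$.

For a unit vector $b$, the Cauchy--Schwarz inequality and (T1) give
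\begin{equation}\label{eq:third}
|\partial_b(e^\top M(v)e)|=|\E Y^2\ip bX|\le C\|M(v)\|^{3/2}.
\end{equation}
This holds for every unit vector $e$, and $M(0)=I$. Integrating along rays yields $\|M(v)-I\|\le C\delta\le1/2$ for $\|v\|\le\delta$. Taylor's formula now gives \eqref{eq:t0}.

On the ball $\|v\|\le\delta$, consider
\[
\varphi_1(v)=e^\top M(v)e-1,\qquad\varphi_2(v)=\ip a{z(\theta+S^{-1}v)-z(\theta)-Sv}.
\]
Both vanish at $0$. We have $\|\nabla\varphi_1\|\le C$ by \eqref{eq:third}, and $\|\nabla\varphi_2\|=\|(M(v)-I)e\|\le C\delta$. Their Laplacians are traces of fourth and third cumulants:
\[
\Delta\varphi_1=\Cov(Y^2,\|X\|^2)-2\|M(v)e\|^2,\qquad\Delta\varphi_2=\Cov(Y,\|X\|^2).
\]
Write $X=M(v)^{1/2}X'$, where $X'$ has identity covariance. Let $P_r$ be the spectral projection of $M(v)$ onto the eigenvalues larger than $r$. Then $\|X\|^2=\int_0^2\|P_rX'\|^2dr$. Applying (T3) to each $P_rX'$ and using Minkowski's inequality, we get $\Var\|X\|^2\le Cn$. Together with (T1), this shows that $|\Delta\varphi_j|\le C\sqrt n$ for $j=1,2$.

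Regard $\varphi_j$ as a function on $\R^{n+2}$ that ignores the last coordinate. By the divergence theorem, $\frac d{dr}\E\varphi_j(ru)$ equals $r/(n+2)$ times the average of $\Delta\varphi_j$ over the ball of radius $r$. Hence
\[
|\E\varphi_j(\delta u)|\le\frac{\delta^2}{2(n+2)}\sup|\Delta\varphi_j|\le\frac{C\delta^2}{\sqrt n}.
\]
By (T4) and the gradient bounds,
\[
\|\varphi_1(\delta u)\|_{\psi_2}\le C\delta/\sqrt n,\qquad\|\varphi_2(\delta u)\|_{\psi_2}\le C\delta^2/\sqrt n .
\]
Finally, $|\varphi_j(-\delta su)|\le|\varphi_j(\delta u)|+|\varphi_j(-\delta u)|$. This proves \eqref{eq:t1} and \eqref{eq:t2}.
\end{proof}

We now sum these estimates over one inner loop. In the next lemma we drop the outer index, and write $\theta_i=\theta_{k,i}$, $z_i=z(\theta_i)$, $\Sigma_i=\Sigma(\theta_i)$ and $\Gamma_i=(\gamma^2+\|g\|_{\theta_i}^2)^{1/2}$. Let $\E_i$ denote expectation conditional on everything drawn before inner step $i$. Rotation invariance gives $\E_i[su]=c_nS(\theta_i)g/\Gamma_i$, and therefore
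\begin{equation}\label{eq:unbiased}
\E_i[\theta_{i+1}-\theta_i]=-\frac\kappa N\,\frac g{\Gamma_i}.
\end{equation}

\begin{lemma}\label{lem:track}
Fix the initial point $\theta_0$ of an inner loop, the vector $g$, and a subspace $Z$ of dimension at most $p+1$. With probability at least $1-\eta/T$, the following hold for all $a\in Z+\R g$ and $0\le i\le N$:

(i) $\|a\|_{\theta_i}^2=(1\pm C\eta)\|a\|_{\theta_0}^2$;

(ii) $\ip a{z_i-z_0}=-\frac iN\kappa\,a^\top\Sigma_0g/\Gamma_0\pm C\eta\kappa\|a\|_{\theta_0}$;

(iii) $\|z_N-z_0\|_{H_2}\le C\kappa\sqrt\sigma$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be a $1/4$-net of the unit sphere of $(Z+\R g,\|\cdot\|_{\theta_0})$ with at most $9^{p+2}$ points. The norm of a linear or quadratic form on this space is at most twice its largest absolute value on $\mathcal A$.

(i) Fix $a\in\mathcal A$ and let $X_i=\|a\|_{\theta_{i+1}}^2/\|a\|_{\theta_i}^2-1$. By \eqref{eq:t1} and \eqref{eq:delta}, the conditional $\psi_2$-norm of $X_i$ is at most $b=C\kappa/N$. Thus $\E\exp(\sum_iX_i^2/b^2)\le2^N$. With probability at least $1-e^{-N}$ we have $\sum_iX_i^2\le2Nb^2$, and so $\sum_i|X_i|\le C\kappa$. Then every partial product of the factors $1+X_i$ is $1\pm C\kappa$. A union bound over $\mathcal A$ gives (i).

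(ii) By \eqref{eq:unbiased} and \eqref{eq:t2}, we can write
\begin{equation}\label{eq:decomp}
z_{i+1}-z_i=-\frac\kappa N\frac{\Sigma_ig}{\Gamma_i}+e_i+\xi_i,
\end{equation}
where $e_i=\E_i[z_{i+1}-z_i+\delta sS(\theta_i)u]$ and $\E_i\xi_i=0$. Since \eqref{eq:t2} holds for every $a$,
\begin{equation}\label{eq:bias}
\|e_i\|_{\theta_i}^*\le C\delta^2/\sqrt n\le C\eta\kappa/N .
\end{equation}
By (T4), \eqref{eq:t2} and \eqref{eq:delta}, the conditional $\psi_2$-norm of $\ip a{\xi_i}$ is at most $C\kappa\|a\|_{\theta_i}/N$ for every fixed $a$.

For $a\in\mathcal A$, apply (T6) with $r=\eta^2N$ to the differences $\ip a{\xi_i}\mathbf 1\{\|a\|_{\theta_i}\le2\}$. All their partial sums are at most $C\eta\kappa$ in absolute value, except with probability $2e^{-\eta^2N}$. When (i) holds, all the indicators equal one, and polarization gives
\[
a^\top\Sigma_ig/\Gamma_i=a^\top\Sigma_0g/\Gamma_0\pm C\eta\|a\|_{\theta_0}.
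\]
Summing \eqref{eq:decomp} proves (ii) on $\mathcal A$, and hence on $Z+\R g$.

(iii) By Lemma~\ref{lem:geom}(ii) and \eqref{eq:bias}, the first two terms on the right of \eqref{eq:decomp} have $H_2$-seminorm at most $C\kappa\sqrt\sigma/N$. It remains to bound $\xi=\sum_i\xi_i$.

Take orthonormal eigenvectors $v_1,\dots,v_n$ of $H_2$ in $\R^n\times\{0\}$. Lemma~\ref{lem:geom}(i) gives $\|v_j\|_{\theta_i}\le R/\sqrt n$ for all $i$ and $j$. By (T6) with $r=N/p$, we have $|\ip{v_j}\xi|\le C\kappa R/\sqrt{np}$ for all $j$, except with probability $2ne^{-N/p}$. Then
\[
\|\xi\|_{H_2}^2\le C\kappa^2\frac{R^2}{np}\tr H_2\le C\kappa^2\sigma .
\]

The total failure probability is at most $9^{p+2}(e^{-N}+2e^{-\eta^2N})+2ne^{-N/p}$. This is at most $\eta/T$ because $N\ge C_2p\Lambda$.
\end{proof}

\subsection{Contraction in one epoch}

We return to the outer index and write $z_k=z(\theta_k)$, $\Gamma_{k,i}=(\gamma^2+\|g_k\|_{\theta_{k,i}}^2)^{1/2}$ and $\Gamma_k=\Gamma_{k,0}$. In each iteration, apply Lemma~\ref{lem:sketch} conditionally on the past. Then apply Lemma~\ref{lem:track}, with the same $Z$, conditionally also on $G_k$. Let $\mathcal G$ be the event that the conclusions of both lemmas hold in all $T$ iterations. Then $\mathbb P(\mathcal G)\ge1-2\eta$.

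The values $\ell(z_k)$ need not decrease, since a small error in a direction of large curvature can be expensive. We follow a nearby feasible sequence instead. It is used only in the analysis.

\begin{lemma}\label{lem:descent}
On $\mathcal G$ there are points $y_0,\dots,y_T\in K$ with $\|y_k-z_k\|_{\theta_k}^*\le\kappa/4$ such that, for all $k<T$, $i\le N$ and $z'\in K$,
\begin{gather}
\ell(y_{k+1})\le\ell(y_k)-\kappa(\Gamma_k/2-\gamma),\label{eq:d1}\\
\ip{g_k}{z(\theta_{k,i})-z'}\ge\ell(y_{k+1})-\ell(z')-2\kappa\Gamma_k .\label{eq:d2}
\end{gather}
\end{lemma}

\begin{proof}
Take $y_0=z_0$, and consider iteration $k$. By Lemma~\ref{lem:sketch}(ii) and Lemma~\ref{lem:track}(i),(ii),
\[
|\ip a{w_k-z_{k+1}}|\le C\eta\kappa\|a\|_{\theta_k}\le\tfrac\kappa4\|a\|_{\theta_{k+1}},\qquad\forall a\in Z .
\]
Let $d$ be the vector of least $\|\cdot\|_{\theta_{k+1}}^*$-norm with $\ip ad=\ip a{w_k-z_{k+1}}$ for all $a\in Z$. By duality, $\|d\|_{\theta_{k+1}}^*\le\kappa/4$. Lemma~\ref{lem:geom}(iii) shows that $y_{k+1}:=z_{k+1}+d$ lies in $K$.

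The residual $r=y_{k+1}-w_k$ is orthogonal to $Z$, so $H_1r=0$. By part (iii) of Lemmas~\ref{lem:sketch} and~\ref{lem:track}, and by Lemma~\ref{lem:geom}(ii),
\[
\|r\|_H=\|r\|_{H_2}\le\|z_{k+1}-z_k\|_{H_2}+\|d\|_{H_2}+\|w_k-z_k\|_{H_2}\le C\kappa\sqrt\sigma .
\]
Lemma~\ref{lem:sketch}(i) gives $\ip{g_k}r=\ip\zeta{H_2^{1/2}r}\le C\eta\kappa\Gamma_k$. Since $\sigma\kappa\le\eta^2\Gamma_k$, \eqref{eq:smooth} implies
\begin{equation}\label{eq:yw}
\ell(y_{k+1})\le\ell(w_k)+C\eta\kappa\Gamma_k .
\end{equation}

On the other hand, convexity and Lemma~\ref{lem:sketch}(iv) yield
\[
\ell(y_k)\ge\ell(w_k)+\ip{g_k}{z_k-w_k}+\ip{g_k}{y_k-z_k}\ge\ell(w_k)+\kappa\bigl((\tfrac34-C\eta)\Gamma_k-\gamma\bigr).
\]
With \eqref{eq:yw}, this proves \eqref{eq:d1}. Next, by convexity, Lemma~\ref{lem:sketch}(iv), and Lemma~\ref{lem:track}(ii) with $a=g_k$,
\begin{align*}
\ip{g_k}{z(\theta_{k,i})-z'}&=\ip{g_k}{w_k-z'}+\ip{g_k}{z_k-w_k}+\ip{g_k}{z(\theta_{k,i})-z_k}\\
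&\ge\ell(w_k)-\ell(z')-(1+C\eta)\kappa\Gamma_k .
\end{align*}
Using \eqref{eq:yw} again gives \eqref{eq:d2}.
\end{proof}

If $\Gamma_k$ is large, then \eqref{eq:d1} reduces the objective. If $\Gamma_k$ is small relative to the optimality gap, then \eqref{eq:d2} reduces a second potential. The next proof balances the two cases.

\begin{lemma}\label{lem:epoch}
The output of Algorithm~\ref{alg:epoch} lies in $\dom h$ and satisfies $\E\|\bar x-x^\star\|\le R/30$.
\end{lemma}

\begin{proof}
The first claim holds because each $z_k$ lies in $K$. Let $\varepsilon=\eta\mu R^2=\sqrt n\gamma/\eta$. On $\mathcal G$, put
\[
E_k=\ell(y_k)-\ell^\star+\varepsilon\in[\varepsilon,6LR^2],
\]
and define
\[
I_1=\{k<T:\Gamma_k\ge E_{k+1}/\sqrt n\},\qquad I_2=\{k<T:k\notin I_1,\ E_{k+1}>2\varepsilon\}.
\]

\emph{The size of $I_1$.} By \eqref{eq:d1}, every iteration satisfies $E_{k+1}\le E_k+\kappa\gamma\le(1+\eta\kappa/\sqrt n)E_k$. If $k\in I_1$, then $\Gamma_k\ge\gamma/\eta\ge4\gamma$, so
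\[
E_k\ge E_{k+1}+\frac{\kappa\Gamma_k}4\ge\Bigl(1+\frac\kappa{4\sqrt n}\Bigr)E_{k+1}.
\]
Taking logarithms and summing gives
\[
\frac\kappa{8\sqrt n}|I_1|\le\log\frac{6L}{\eta\mu}+\frac{\eta\kappa}{\sqrt n}T .
\]
Thus $|I_1|\le9\eta T$ on $\mathcal G$ when $C_1$ is large.

\emph{The size of $I_2$.} Let $\alpha=\eta\gamma/(5LR^2)$ and $K'=(1-\alpha)z^\star+\alpha K\subseteq K$. Let $z'$ be the mean of $\pi_0$ conditioned on $K'$. By \eqref{eq:growth} and convexity, $\ell(z')\le\ell^\star+\eta\gamma$. The density of $\pi_0$ varies by a factor at most $e^{n/2}$ on $K$, so $\pi_0(K')\ge\alpha^{n+1}e^{-n/2}$. By Jensen's inequality,
\[
\Psi(\theta):=\Phi(\theta)-\ip\theta{z'}-\log\pi_0(K')\ge0,\qquad\forall\theta .
\]
When $C_1$ is large, we also have
\[
\Psi(0)\le(n+1)\log(1/\alpha)+n/2\le\eta\kappa\sqrt n\,T .
\]

Put $\varrho_{k,i}=\ip{g_k}{z(\theta_{k,i})-z'}/\Gamma_{k,i}+2\eta$. This quantity is determined before inner step $(k,i)$ is taken. By \eqref{eq:delta}, $\delta^2\le C\eta\sqrt n\,\kappa/N$. Hence \eqref{eq:t0} and \eqref{eq:unbiased} give, conditionally on the past,
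\begin{equation}\label{eq:super}
\E_{k,i}\Psi(\theta_{k,i+1})+\frac\kappa N\varrho_{k,i}\le\Psi(\theta_{k,i})+C\eta\sqrt n\,\frac\kappa N .
\end{equation}
This inequality does not require $\mathcal G$. Sum it over the inner steps that are executed before the first one with $\varrho_{k,i}<0$, and denote the sum of $\varrho_{k,i}$ over these steps by $W\ge0$. This stopping rule depends only on the past, and $\Psi\ge0$. Therefore
\begin{equation}\label{eq:W}
\frac\kappa N\,\E W\le\Psi(0)+C\eta\kappa\sqrt n\,T\le C\eta\kappa\sqrt n\,T .
\end{equation}

On $\mathcal G$, Lemma~\ref{lem:track}(i) gives $\Gamma_k/2\le\Gamma_{k,i}\le2\Gamma_k$. Since $\Gamma_{k,i}\ge\gamma$ and $4\kappa\le\eta$, \eqref{eq:d2} implies
\[
\varrho_{k,i}\ge\frac{\ell(y_{k+1})-\ell^\star}{\Gamma_{k,i}}-\eta-4\kappa+2\eta\ge\frac{E_{k+1}-\varepsilon}{2\Gamma_k}\ge0 .
\]
So on $\mathcal G$ the sum $W$ includes every inner step. Moreover, $\varrho_{k,i}\ge E_{k+1}/(4\Gamma_k)\ge\sqrt n/4$ for $k\in I_2$. Thus $W\ge N\sqrt n\,|I_2|/4$ on $\mathcal G$, and \eqref{eq:W} yields $\E[\mathbf 1_{\mathcal G}|I_2|]\le C\eta T$.

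\emph{The remaining iterations.} On $\mathcal G$, every $k\notin I_1\cup I_2$ satisfies $\ell(y_{k+1})-\ell^\star\le\varepsilon$. By \eqref{eq:growth} and Lemma~\ref{lem:geom}(i),
\[
\|\Pi z_{k+1}-x^\star\|\le\sqrt{2\eta}\,R+\kappa R .
\]
In all cases, the points $\Pi z_k$ and $\bar x$ are within $2R$ of $x^\star$. Consequently
\[
\E\|\bar x-x^\star\|\le(\sqrt{2\eta}+\kappa)R+2R(9\eta+C\eta+2\eta)\le R/30 .\qedhere
\]
\end{proof}

\subsection{Oracle complexity of Algorithm~\ref{alg:main}}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\epsilon\in(0,LR^2]$ and $\beta\in(0,1/2]$, and put $\Lambda=\log(2nL/\mu)$ and $D=\lceil\log_4(3LR^2/\epsilon)\rceil$. Then Algorithm~\ref{alg:main} uses at most
\[
\mathcal O\Bigl(\bigl[n\Lambda+\sqrt n\,(p+\Lambda)^2\Lambda^2\bigr]\,D\log\frac D\beta\Bigr)=\Ot\bigl(n+p^2\sqrt n\bigr)
\]
evaluations of $f$, all within distance $R$ of $\dom h$. With probability at least $1-\beta$, its output satisfies $F(x^+)-F(x^\star)\le\epsilon$. The implied constant is universal.
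\end{theorem}

\begin{proof}
The number and location of the queries follow from Lemma~\ref{lem:impl}.

Suppose that $\|x-x^\star\|\le r$ at the start of a stage. By Lemmas~\ref{lem:impl} and~\ref{lem:epoch} and Markov's inequality, each copy returns a point within $r/6$ of $x^\star$ with probability at least $1-\frac15-\frac1{20}=\frac34$. By Hoeffding's inequality, more than half of the copies do so, except with probability $\beta/D$. In that case line~4 finds an output. The selected output is within $r/3$ of a successful one, and hence within $r/2$ of $x^\star$.

With probability at least $1-\beta$, the loop therefore ends with $\|x-x^\star\|\le r=2^{-D}R$. The error $e=\hat g-\nabla f(x)$ satisfies $\|e\|\le Lr$. By \eqref{eq:smooth}, Young's inequality, the definition of $x^+$ and the convexity of $f$,
\begin{align*}
F(x^+)&\le f(x)+\ip{\hat g}{x^+-x}+L\|x^+-x\|^2+h(x^+)+\frac{\|e\|^2}{2L}\\
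&\le f(x)+\ip{\hat g}{x^\star-x}+Lr^2+h(x^\star)+\frac{Lr^2}2\le F(x^\star)+3Lr^2 .
\end{align*}
Finally, $3Lr^2\le\epsilon$ by the choice of $D$.
\end{proof}

For exact low rank, strong convexity can be dropped at a logarithmic cost.

\begin{theorem}\label{thm:rank}
Let $f(x)=\phi(Ax)$ be convex with $L$-Lipschitz gradient, where $\phi$ and $A\in\R^{p\times n}$ are unknown and $1\le p\le n$. Let $h$ be proper, closed and convex. Suppose that $F$ has a minimizer $x^\star$ within distance $R$ of a given $x_0\in\dom h$. Given $L,R,p$, $\epsilon\in(0,LR^2]$ and $\beta\in(0,1/2]$, a randomized algorithm finds $x^+$ with $F(x^+)-F(x^\star)\le\epsilon$ with probability at least $1-\beta$. It uses
\[
\bigl(n+p^2\sqrt n\bigr)\cdot\operatorname{polylog}\frac{nLR^2}{\epsilon\beta}
\]
evaluations of $f$, all within distance $R$ of $\dom h$.
\end{theorem}

\begin{proof}
The function $f$ is invariant under translations by $\ker A$. So \eqref{eq:smooth} holds with $H=LP$, where $P$ is the orthogonal projection onto $\range A^\top$.

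Let $\mu=\epsilon/R^2$ and add $\frac\mu2\|x-x_0\|^2$ to $h$. Assumption~\ref{as:2} holds because $\operatorname{rank}H\le p$. Comparing with $x^\star$ shows that the new minimizer is within $R$ of $x_0$, and that the new minimum is at most $F(x^\star)+\epsilon/2$. Apply Theorem~\ref{thm:main} with accuracy $\epsilon/2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine how far Theorem~\ref{thm:rank} can be improved. The first bound is standard, and it shows that a regularizer makes the term $n$ unavoidable.

\begin{lemma}\label{lem:lower}
Let $\epsilon<LR^2/8$ and let $n$ be sufficiently large. Every randomized algorithm that solves all problems in Theorem~\ref{thm:rank} with probability at least $2/3$ needs more than $n/2$ evaluations, even for $p=1$.
\end{lemma}

\begin{proof}
By scaling, let $L=R=1$ and $x_0=0$. Take $f(x)=\ip ax$ with $a$ uniform on the unit sphere, and $h(x)=\frac12\|x\|^2$. Then $F(x)-F(x^\star)=\frac12\|x+a\|^2$.

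Fix the random bits of an algorithm with $\lfloor n/2\rfloor$ queries. We may assume that the queries are orthonormal. Let $a'$ be the component of $a$ orthogonal to them. By rotation invariance, $\|a'\|$ has the same law as for fixed queries, so $\|a'\|\ge1/2$ with probability $1-o(1)$. Given the answers, $a'$ is symmetric and has a known norm. Hence the output $\hat x$ satisfies $\ip{\hat x}{a'}\ge0$ with conditional probability at least $1/2$, and then $\|\hat x+a\|\ge\|a'\|$. The error is thus at least $1/8$ with probability at least $1/2-o(1)$.
\end{proof}

Theorem~\ref{thm:rank} is therefore optimal up to logarithms for $p\le n^{1/4}$.

The next bound concerns deterministic algorithms. It uses a smoothed version of the max-type function of Nemirovski \cite{Nem}. The device of fixing each hidden direction after a batch of $\varOmega(n)$ queries is used by Peng, Tang and Jia \cite{PTJ} for nonconvex problems. Wu et al.\ \cite{Wu} prove related deterministic bounds for strongly convex problems. We include the short proof to make the rank explicit.

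\begin{theorem}\label{thm:det}
Let $n\ge2$, $\rho\ge1$ and $512\,p^3\rho^2\log n\le n$. Let $h$ be the indicator function of the unit ball, and let $L=8p^{3/2}$ and $\epsilon=1/(2\sqrt p)$. Consider a deterministic algorithm whose queries have norm at most $\rho$. If it finds an $\epsilon$-optimal solution for every convex $f=\phi(A\,\cdot)$ with $A\in\R^{p\times n}$ and $L$-Lipschitz gradient, then it needs at least $p\lfloor n/4\rfloor$ evaluations in the worst case.
\end{theorem}

\begin{proof}
Let $b=1/(4p^{3/2})$. For a vector $v$ of any length, define
\[
\chi(v)=\max\Bigl\{\ip yv-\frac b4\|y\|^2:\ y\ge0,\ \sum_iy_i=1\Bigr\}.
\]
This function is convex with $(2/b)$-Lipschitz gradient, and $\max_iv_i-b/4\le\chi(v)\le\max_iv_i$. The maximizer is $y_i=\frac2b(v_i-\lambda)_+$ for some $\lambda\ge\max_iv_i-b/2$. So deleting entries that are at least $b/2$ below the largest one does not change $\chi(v)$. We shall choose orthonormal vectors $a_1,\dots,a_p$ and take
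\[
f(x)=\chi\bigl(\ip{a_1}x-b,\ \ip{a_2}x-2b,\ \dots,\ \ip{a_p}x-pb\bigr).
\]

Suppose that the algorithm makes fewer than $p\lfloor n/4\rfloor$ queries. Its output must be feasible. Pad the run and treat the output as the last query, so that there are $p$ stages of $\lfloor n/4\rfloor$ queries. In stage $j$, answer a query $x$ with
\begin{equation}\label{eq:answer}
\chi\bigl(\ip{a_1}x-b,\ \dots,\ \ip{a_{j-1}}x-(j-1)b,\ -jb\bigr).
\end{equation}
At the end of the stage, consider the subspace orthogonal to $a_1,\dots,a_{j-1}$ and to the queries of this stage. Its dimension is at least $n/2$. For each earlier query $x$, a uniform unit vector $a$ in this subspace satisfies
\[
\mathbb P\bigl(|\ip ax|>b/2\bigr)\le2\exp\Bigl(-\frac{nb^2}{16\rho^2}\Bigr)\le\frac2{n^2}.
\]
There are at most $n^2/4$ queries. We can therefore choose a unit vector $a_j$ in the subspace with $|\ip{a_j}x|\le b/2$ for all earlier queries.

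At a query of stage $j$, the $j$-th entry in the definition of $f$ equals $-jb$, and all later entries are at most $-jb-b/2$. Hence \eqref{eq:answer} equals $f(x)$, and the run is a true run on $f$. The output belongs to stage $p$, so its value is at least $-pb-b/4\ge-5/(16\sqrt p)$. The feasible point $-\sum_ia_i/\sqrt p$ has value at most $-1/\sqrt p$. The error therefore exceeds $\epsilon$.
\end{proof}

\section{Discussions and conclusions}\label{sec:disc}

\subsection{Finite differences and random directions}

Take $n$ large, $p=\lfloor n^{1/4}\rfloor$ and $\rho=2$ in Theorem~\ref{thm:det}. On this class, every deterministic method that queries in the ball of radius $2$ needs $\varOmega(n^{5/4})$ evaluations. Under that query restriction, this covers the framework of \cite{LF} with finite differences or interpolation and any deterministic Hessian approximation. The algorithm of Theorem~\ref{thm:rank}, started from $x_0=0$ with $R=1$, stays in the same ball and needs $\Ot(n)$ evaluations.

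There is no conflict with \cite[Section~6.1]{LF}, which concerns the accuracy needed for the BFGS curvature condition. Algorithm~\ref{alg:epoch} also uses accurate finite differences where it resolves curvature, but only in $\Ot(p)$ variables. Within an epoch, it moves in the full space by spherical sampling, with one evaluation per step.

\subsection{Conclusions}

For a smooth convex black box of effective dimension $p$ and any known convex regularizer, $\Ot(n+p^2\sqrt n)$ exact function values suffice, with polylogarithmic dependence on conditioning and accuracy. For $p\le n^{1/4}$, solving the whole problem thus costs about as much as estimating one gradient.

The result concerns oracle complexity. We assume exact means and covariances of the known measures $\pi_\theta$, and we make no claim about arithmetic cost or practical speed.

The optimal bound for $p>n^{1/4}$ remains open. Dorn et al.\ \cite[Theorem~2.1]{Dorn} prove that, for $\epsilon\le LR^2/32$, randomized minimization of $L$-smooth convex functions in dimension $p$ needs at least $p\min\{p,\sqrt{LR^2/\epsilon}\}/4096$ evaluations. With Lemma~\ref{lem:lower}, this gives $\varOmega(n+p^2)$ at high accuracy. Our extra factor $\sqrt n$ on the second term is the number of subproblems, each of which is solved from scratch.

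\end{document}
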